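# Phase transitions in the optimal slow switching of chemical reaction networks from a pure state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect pathways can lower the cost of switching a chemical reaction network, but it has not been determined when an optimal protocol uses them at all. We study this question in the adiabatic limit with fixed link capacities. The system starts in a single state, a fraction of its probability is moved to an adjacent state, and all other states end empty. For every network, and every fraction below an explicit network-dependent bound, we prove that indirect pathways help exactly when the direct capacity is below a "bypass capacity", given by a static minimum principle. At a relative distance $\delta$ past this threshold, the dissipation saved is $\exp[-\Theta(\delta^{-1/2})]$, so the transition is of infinite order. For complete switching of the 3-state network we find the exact phase boundary. It carries both infinite-order transitions and power laws with every exponent in $[2,\infty)$. For partial switching of a gene circuit with fixed dissociation rates, we obtain the saving in closed form. With fixed link capacities and strictly positive endpoint distributions, the minimum dissipation is instead analytic in the capacities.

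---

A biochemical system can usually change its state along several pathways. Zhang, Ouyang and Tu [1] studied how to do so with the least dissipation when each reaction has a fixed capacity. For slow driving, they reduced this optimal control (OC) problem to a geodesic problem for a circuit whose resistances depend on the probabilities. They found numerically that indirect routes can carry much of the transport, and drew a phase diagram of the 3-state chemical reaction network (CRN) according to which route dominates. In the circuit picture, closing an additional loop lowers the cost of a given trajectory [2].

The same geometry is known in mathematics as the discrete transport metric [3] with the harmonic mean. Erbar, Maas and Wirth [4] gave a sufficient condition, the retraction property, for geodesics to stay within a subset of states. No edge of a triangle satisfies it. They also proved that geodesics between two vertices of the equal-weight triangle visit the third. Their assumption covers the arithmetic, geometric and logarithmic means, but excludes the harmonic mean. Transitions of optimal protocols have been found in other models, with first-order or mean-field behavior [5–7].

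Here we ask whether the direct and indirect regimes of Ref. [1] can be true phases, separated by a singularity of the minimum dissipation, and if so of what order the transition is.

***The switching problem.*** Consider a connected CRN with $N$ states, in which the rates on each link $e=ij$ obey $k_{ij}+k_{ji}=C_e$. Let $J_{ei}=-J_{ej}$ be the current entering state $i$ along $e$. In the adiabatic limit [1],

$$\dot P_i=\sum_{e\ni i}J_{ei},\qquad \dot S=\sum_i\sum_{e\ni i}\frac{J_{ei}^2}{C_eP_i},\tag{1}$$

with $0/0=0$. The minimum of $\int_0^\tau\dot S\,dt$ between two distributions is $\mathcal L^2/\tau$. The dissipation length $\mathcal L$ is a finite, continuous metric on the closed simplex [3]. We take Eq. (1) as the cost, so an empty state is understood as a limit taken after the adiabatic limit.

If both endpoint distributions are strictly positive, $\mathcal L^2$ is real-analytic in the capacities; see Sec. V of the Supplementary Materials (SM). The adiabatic cost therefore has no singularity on the lines drawn in Ref. [1].

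We instead consider the task

$$(1,0,0,\dots,0)\ \longrightarrow\ (1-m,m,0,\dots,0),\qquad m=\sin^2\sigma\in(0,1].\tag{2}$$

States $l\ge3$ are called intermediates. We assume that states 1 and 2 are joined by a direct link and by at least one path through intermediates. The direct link alone gives the length $\mathcal L_0=2\sigma/\sqrt{C_{12}}$ [1]. We study the relative saving

$$\Delta=1-\mathcal L^2/\mathcal L_0^2\ \ge 0,\tag{3}$$

which is nondecreasing in every ratio $C_e/C_{12}$. Below, $\delta$ is the relative distance past a threshold. The letters $c$ and $K$ denote positive constants that may depend on the network and on $m$, but not on $\delta$. The symbol $\asymp$ means equality up to such constants.

***The bypass capacity.*** An intermediate conducts only if it is occupied. Scaling its occupation and its currents by a common factor scales its cost linearly, rather than quadratically. A small indirect flux therefore need not pay for itself.

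To quantify this, define a *leaky flow* as a current pattern $f_{ei}=-f_{ej}$ on the links other than 12. It must deliver a unit current to state 2 and deposit $y_l=\sum_{e\ni l}f_{el}\ge0$ in each intermediate, all supplied by state 1. The *bypass capacity* $G$ is defined by

$$\frac4G=\min_f\mathcal E(f),\qquad \mathcal E(f)=\sum_{l\ge3}\frac1{y_l}\sum_{e\ni l}\frac{f_{el}^2}{C_e}.\tag{4}$$

This convex problem resembles Thomson's principle, but its composition rules differ. For a single intermediate, minimizing over $y_3$ gives

$$G=\frac{2C_{13}}{1+\sqrt{1+C_{13}/C_{23}}}.\tag{5}$$

Since $\mathcal E$ is homogeneous of degree one, subnetworks that share only states 1 and 2 combine as $G=\max(G',G'')$. Parallel bypass capacities do not add.

***Threshold and onset in a general network.*** Let $D=G^{-1}\max_{l\ge3}\sum_{e\ni l}C_e$. Neither $G$ nor $D$ depends on $C_{12}$, which we now vary.

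**Theorem 1.** *Take any network as above, let $0<m\le1/(1+D)$, and put $\delta=G/C_{12}-1$. Then $\Delta>0$ if and only if $\delta>0$. For $\delta<0$, every optimal protocol has zero current on all links other than 12. For all sufficiently small $\delta>0$,*

$$c\,\exp\Big(-\frac{2\pi}{\sqrt\delta}\Big)\ \le\ \Delta\ \le\ K\exp\Big(-\frac{2\pi}{\sqrt{(4D+2)\delta}}\Big).\tag{6}$$

The proof is in Secs. I and II of the SM. The threshold is the same throughout this range of $m$, and the saving vanishes faster than every power of $\delta$. Equation (6) has the form of the Berezinskii–Kosterlitz–Thouless (BKT) singularity [8].

The mechanism lies at the start of the protocol, where $P_2\propto t^2$ and there is no time scale. Fill the intermediates as $P_l=y_lx(t)^2$, using the optimal leaky flow. In units $C_{12}=1$, the leading change of the cost at early times is proportional to

$$\int\Big(\dot x^2-\frac{G}{4}\,\frac{x^2}{t^2}\Big)dt.\tag{7}$$

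By Hardy's inequality, this can be negative only if $G>1$. Just above that value, $x$ must extend over a range of $\ln t$ of order $\delta^{-1/2}$. The bypass must then open at an exponentially early time, when only an exponentially small probability has been moved. The connection between inverse-square potentials and BKT scaling is well known in quantum mechanics [9].

***Exact phase diagram of complete switching.*** For $m=1$ both ends of the protocol matter. Define

$$\alpha=\max_{l\ge3}\frac{C_{1l}}{C_{12}},\quad \beta=\max_{l\ge3}\frac{C_{2l}}{C_{12}},\quad \mu_1^2=1-4\beta(\alpha-1),\quad \mu_2^2=1-4\alpha(\beta-1).$$

With nonnegative square roots, consider the region

$$\mu_1^2\ge0,\qquad\mu_2^2\ge0,\qquad 2+\mu_1+\mu_2\ge2\sqrt{\alpha+\beta}.\tag{8}$$

**Theorem 2.** *Let $m=1$. In any network, Eq. (8) implies $\Delta=0$.*

*Suppose that one intermediate attains both maxima, as in the 3-state network. Then $\Delta=0$ if and only if Eq. (8) holds. Fix a boundary point $(\alpha,\beta)$ of this region, with $\alpha\ge\beta$ by symmetry, and let $\mu$ be the value of $\mu_1$ there. If $C_{12}$ is divided by $1+\delta$, the saving behaves as follows when $\delta\downarrow0$.*

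| Case | Boundary point | Saving |
|---|---|---|
| A | $\beta<1$, $\alpha=1+1/(4\beta)$ | $\Delta\asymp\exp[-2\pi/\sqrt{(4\beta+2)\delta}\,]$ |
| B | $\beta=1$, $\alpha=5/4$ | $\Delta\asymp\exp[-\pi/\sqrt{6\delta}\,]$ |
| C | $\beta>1$, $0<\mu<1/2$ | $\Delta\asymp\delta^{1/\mu}$ |
| C | $\beta>1$, $\mu=1/2$ | $c\,\delta^2/\ln(1/\delta)\le\Delta\le K\delta^2$ |
| C | $\beta>1$, $\mu>1/2$ | $\Delta\asymp\delta^2$ |

*In case C, the last inequality of Eq. (8) is an equality.*

See Sec. III of the SM for the proof. The boundary meets the diagonal at $\alpha_*\approx1.1573$, the real root of $\alpha(2\alpha-1)^2=2$. There $\mu=\sqrt{2\alpha_*}-1\approx0.521$. Between point B and the diagonal, $\mu$ varies continuously from 0 to this value. The smallest network with a loop thus shows every exponent in $[2,\infty)$, as well as infinite order. A similar meeting of essential and nonuniversal singularities occurs in two-dimensional wetting [10].

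Theorem 2 also gives a rule for networks of any size. If no link at state 1 or 2 has capacity above $\alpha_*C_{12}$, indirect pathways save nothing, however fast the links among the intermediates are. For example, the direct protocol is optimal in the fully connected network with equal capacities. A circuit of equal resistors would send a fraction $1-2/N$ of the current around the direct link.

***A gene circuit with a closed-form solution.*** The transition also occurs under the other local constraint of Ref. [1]. In the repressor–corepressor model [1,11], the dissociation rates are fixed and

$$\dot S=\frac{J_{1\to2}^2}{k_{-r}P_2}+\frac{J_{1\to3}^2}{k_{-x}P_3}+\frac{J_{2\to3}^2}{k_{-c}P_3}.\tag{9}$$

Consider the task (2), from the open state to the repressor-bound state. Here $\mathcal L_0^2=4m/k_{-r}$.

**Theorem 3.** *Put $\alpha=k_{-x}/k_{-r}$, $\beta=k_{-c}/k_{-r}$ and $\nu^2=4\beta(\alpha-1)-1$. If $\nu^2\le0$, then $\Delta=0$. If $\nu^2>0$ and $0<m\le1/\max(\alpha,1+\alpha/\beta)$, then, with $\nu>0$,*

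$$\Delta=\Big(1-\frac1\alpha\Big)\exp\Big[-\frac2\nu\Big(\pi-\arctan\frac{\nu}{2\alpha-1}\Big)\Big].\tag{10}$$

The optimal protocol has two stages (Sec. IV of the SM). It first fills the intermediate while the target stays empty. It then fills the target and drains the intermediate.

***Discussion.*** The direct and indirect regimes become true phases for the task (2). The cost is convex, so these transitions involve neither competing local minima nor symmetry breaking. What changes at the threshold is the set of states that the optimal trajectory visits.

Every part of a shortest path is itself shortest. Theorem 2 therefore determines exactly when an edge of a triangle with symmetric weights has the weak locality property of Ref. [4] for the harmonic mean. For equal weights it has this property, opposite to the result for the means treated there.

We have not determined the sharp constant in the exponent of Eq. (6) for a general network, or the general threshold for $m>1/(1+D)$. A logarithmic gap remains at $\mu=1/2$. All results concern the adiabatic cost, and the effect of a finite driving speed on the singularities is left open.

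**References**

[1] Y. Zhang, Q. Ouyang, and Y. Tu, Geometry of optimal control in chemical reaction networks, arXiv:2407.05620.

[2] J. R. Sawchuk and D. A. Sivak, Thermodynamic geometry of friction on graphs, arXiv:2601.01273.

[3] J. Maas, J. Funct. Anal. **261**, 2250 (2011).

[4] M. Erbar, J. Maas, and M. Wirth, On the geometry of geodesics in discrete optimal transport, arXiv:1805.06040.

[5] A. P. Solon and J. M. Horowitz, Phys. Rev. Lett. **120**, 180605 (2018).

[6] J. Meibohm et al., arXiv:2604.25798 and arXiv:2609.03862.

[7] R. Bao, arXiv:2607.20420.

[8] J. M. Kosterlitz, J. Phys. C **7**, 1046 (1974).

[9] D. B. Kaplan, J.-W. Lee, D. T. Son, and M. A. Stephanov, Phys. Rev. D **80**, 125005 (2009).

[10] R. Lipowsky and T. M. Nieuwenhuizen, J. Phys. A **21**, L89 (1988).

[11] E. Ilker et al., Phys. Rev. X **12**, 021048 (2022).

[12] W. Gangbo, W. Li, and C. Mou, ESAIM Control Optim. Calc. Var. **25**, 78 (2019).

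[13] NIST Digital Library of Mathematical Functions, Secs. 15.8 and 15.10.

---

# Supplementary Materials

In Secs. I–III we use units $C_{12}=1$ and run protocols over $0\le t\le\sigma$. We write

$$\mathcal A=\tfrac14\int\dot S\,dt,\qquad s=\sin t\cos t,\qquad u=\sin^2t,\qquad r=\ln\tan t.$$

Then $dr/dt=1/s=2\cosh r$. A prime denotes $d/dr$. The direct protocol $\mathbf P^0(t)=(1-u,u,0,\dots,0)$ has $\dot S=4$. We repeatedly use the substitution

$$x=\sqrt s\,\phi(r),\qquad \ddot x=s^{-3/2}\big[\phi''-(\tfrac14+s^2)\phi\big].\tag{S1}$$

## I. TWO BOUNDS ON THE SAVING

### A. Upper bound from voltages

We use the Hamilton–Jacobi verification argument [4,12], with an extra voltage at the middle of each link. Suppose that absolutely continuous $V_i(t)$ and bounded $Z_e(t)$ satisfy, on $[t_0,t_1]$,

$$\dot V_i+\sum_{e\ni i}C_e(V_i-Z_e)^2\le0\qquad\text{for all }i.\tag{S2}$$

Completing a square gives

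$$\frac{J_{ei}^2}{4C_eP_i}\ge J_{ei}(V_i-Z_e)-C_eP_i(V_i-Z_e)^2.\tag{S3}$$

The terms $J_{ei}Z_e$ cancel in the sum over $e$ and $i$. Every protocol on $[t_0,t_1]$ therefore obeys

$$\mathcal A\ge\big[\mathbf V\cdot\mathbf P\big]_{t_0}^{t_1}.\tag{S4}$$

Equality holds if $J_{ei}=2C_eP_i(V_i-Z_e)$ and (S2) is an equality wherever $P_i>0$.

Choose

$$V_1=t-\tan t,\qquad V_2=t+\cot t,\qquad Z_{12}=t.$$

On every other link put $Z_e=V_1+z_e(V_2-V_1)$. Here the $z_e$ are constants, equal to 0 on links at state 1 and to 1 on links at state 2. Then (S2) holds at states 1 and 2, and $\mathbf V\cdot\mathbf P^0=t$.

For an intermediate $l$, define the sums over $e\ni l$

$$\gamma=\sum C_e,\qquad b=\sum C_ez_e,\qquad q=\gamma\sum C_ez_e^2-b^2.$$

Given $x(t)>0$, put $V_l=[(\gamma-b)V_1+bV_2+\dot x/x]/\gamma$. Since $V_2-V_1=1/s$, the left side of (S2) is

$$\gamma^{-1}\big[\ddot x/x+q/s^2-b\cot^2t-(\gamma-b)\tan^2t\big].$$

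By (S1), condition (S2) at $l$ becomes

$$\phi''+W\phi\le0,\qquad W=q-b-\tfrac14+(2b-1)u-(\gamma-1)u^2.\tag{S5}$$

**Lemma 1.** *Let $[t_0,t_1]\subset(0,\pi/2)$ with $t_1\le\sigma$. If (S5) has a positive solution on this interval for every intermediate, then $\Delta\le4\eta/\sigma$, where $\eta=t_0+\sigma-t_1$.*

*Proof.* By (S4), the distance from $\mathbf P^0(t_0)$ to $\mathbf P^0(t_1)$ is $2(t_1-t_0)$. The two omitted pieces of the direct path have total length $2\eta$. The triangle inequality gives $\mathcal L\ge2\sigma-4\eta$. Finally, $\Delta\le2(1-\mathcal L/\mathcal L_0)$. ∎

### B. Lower bound from trial protocols

Choose occupations $P_l(t)\ge0$ of the intermediates that vanish at $t=0$ and $t=\sigma$. Choose currents $J$ on the links other than 12 that satisfy the conservation law at each intermediate. Let $h=\sum_{l\ge3}P_l$. Let $I_1$ and $I_2$ be the total currents from states 1 and 2 into the intermediates. Define

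$$\mathcal Q=\int_0^\sigma\Big[\sum_{l\ge3}\sum_{e\ni l}\frac{J_{el}^2}{4C_eP_l}-h-I_1\tan t+I_2\cot t\Big]dt,\qquad \mathcal N=\int_0^\sigma\frac{|J|^2}{s^2}dt.\tag{S6}$$

**Lemma 2.** *If $\mathcal Q<0$ and $\mathcal N<\infty$, then $\Delta\ge c\min(1,\mathcal Q^2/\mathcal N)$.*

*Proof.* First suppose $h\le1/2$. Complete the protocol by $P_1=(1-h)\cos^2t$ and $P_2=(1-h)\sin^2t$. Since $\dot h=I_1+I_2$, the direct current is $2(1-h)s+X$, where $X=I_2\cos^2t-I_1\sin^2t$. Its contribution to $\dot S/4$ is

$$1-h+\frac Xs+\frac{X^2}{4(1-h)s^2}.$$

The remaining terms of Eq. (1) at states 1 and 2 are at most $K|J|^2/s^2$. Hence $\mathcal A\le\sigma+\mathcal Q+K\mathcal N$. Also $\Delta\ge1-\mathcal A/\sigma$.

For general data, $h\le\int|I_1+I_2|\,dt\le K\sqrt{\mathcal N}$. Multiply the chosen occupations and currents by $\epsilon=c\min(|\mathcal Q|/\mathcal N,\mathcal N^{-1/2})$, with $c$ small. The first case then applies and gives

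$$\sigma\Delta\ge\epsilon|\mathcal Q|-K\epsilon^2\mathcal N\ge\epsilon|\mathcal Q|/2.\qquad∎$$

In both applications below, the currents are bounded linear combinations of $2x\dot x=\dot s\phi^2+2\phi\phi'$ and $x^2/s=\phi^2$. Thus

$$\mathcal N\le K\int(\phi^2+\phi'^2)^2\cosh r\,dr.\tag{S7}$$

## II. THE THRESHOLD IN A GENERAL NETWORK

### A. Dual form of the bypass capacity

We claim that $1/G$ is the largest $\rho$ for which there are numbers $p_l$ and $\zeta_e$ satisfying

$$\sum_{e\ni l}C_e(p_l-\zeta_e)^2\le p_l\qquad(l\ge3),\tag{S8}$$

with $\zeta_e=0$ on links at state 1 and $\zeta_e=\rho$ on links at state 2. The direct link is excluded. We also claim that one may take $0\le\zeta_e\le\rho$.

Every leaky flow satisfies

$$\sum_{l\ge3}\sum_{e\ni l}f_{el}(p_l-\zeta_e)=\sum_ly_lp_l+\rho.\tag{S9}$$

Combining this with (S3) and (S8) gives $\mathcal E(f)\ge4\rho$. A flow along an indirect path, with positive deposits, has finite $\mathcal E$. So $\rho$ is bounded above. The choice $\rho=0$, $\zeta=0$ and small $p_l>0$ is strictly feasible, so $\sup\rho>0$.

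For $\rho\ge0$, clipping all variables to $[0,\rho]$ preserves (S8). Raising a negative $\zeta_e$ to 0 is harmless because $p_l\ge0$. Clipping from above is harmless at states with $p_l\le\rho$. If $p_l>\rho$, it multiplies each $|p_l-\zeta_e|$ by at most $\rho/p_l$, so the new sum is at most $\rho^2/p_l\le\rho$. By compactness, the maximum of $\rho$ is attained with clipped variables.

Strict feasibility of this convex problem gives Karush–Kuhn–Tucker multipliers $y_l\ge0$. Put $f_{el}=2y_lC_e(p_l-\zeta_e)$. Stationarity has three consequences:

- In $p_l$, it gives $\sum_{e\ni l}f_{el}=y_l$.
- In $\zeta_e$, it gives antisymmetry of $f$ on links between intermediates.
- In $\rho$, it gives a unit current into state 2.

Thus $f$ is a leaky flow. Complementary slackness gives $\mathcal E(f)=4\sum y_lp_l$, while (S9) gives $\mathcal E(f)=2(\sum y_lp_l+\rho)$. Hence $\mathcal E(f)=4\rho$. This proves the claims and shows that the minimum in Eq. (4) is attained.

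### B. Upper bound in Theorem 1

In our units $G=1+\delta$. Let $0\le\delta\le1/2$, and take $z_e=\zeta_e/\rho\in[0,1]$ from the dual optimum. The quadratic inequality (S8) for $p_l$ has a nonnegative discriminant, which gives $q\le Gb+G^2/4$. Also $0\le b\le\gamma\le GD$.

Put $\xi=\ln\tan\sigma-r\ge0$. The assumption on $m$ says that $\tan^2\sigma\le1/D$, so $u\le e^{-2\xi}/D$. At every intermediate, therefore,

$$W\le q-b-\tfrac14+2bu\le\omega^2+3e^{-2\xi},\qquad \omega^2=\delta(1+\delta)D+\frac\delta2+\frac{\delta^2}4.$$

The positive function $\psi=1-0.9e^{-2\xi}$ satisfies

$$\psi_{\xi\xi}+3e^{-2\xi}\psi\le-0.6e^{-2\xi},\qquad\psi_\xi=1.8e^{-2\xi}.$$

For $\delta=0$, it solves (S5) for all $\xi\ge0$. Lemma 1 with $t_1=\sigma$ and $t_0\to0$ gives $\Delta=0$.

For $\delta>0$, take $\phi=\psi\sin[\omega(\xi+6)]$ on $0\le\xi<\pi/\omega-6$. There $\omega\cot[\omega(\xi+6)]\le1/6$, so

$$\phi''+W\phi\le\sin[\omega(\xi+6)]\,\big(-0.6+\tfrac26\cdot1.8\big)e^{-2\xi}=0.$$

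Lemma 1 gives $\Delta\le Ke^{-\pi/\omega}$ for small $\delta$. Since $\pi/\omega=2\pi/\sqrt{(4D+2)\delta}+O(\sqrt\delta)$, this is the upper bound in Eq. (6).

For $\delta<0$, monotonicity gives $\Delta=0$. Suppose an optimal protocol had a nonzero indirect current. Raise all indirect capacities by a common factor until $\delta=0$, which leaves $D$ unchanged. The protocol would then cost strictly less than the direct one, a contradiction.

### C. Lower bound in Theorem 1

Take an optimal leaky flow, which can be chosen independently of $\delta$, and let $Y=\sum y_l$. Use $P_l=y_lx^2$ and $J=2x\dot x\,f$. Then $I_1=2(1+Y)x\dot x$ and $I_2=-2x\dot x$. Integration by parts in (S6), followed by (S1), gives

$$\mathcal Q=\int\Big[\frac4G\dot x^2-\frac{x^2}{\sin^2t}+\Big(\frac{1+Y}{\cos^2t}-Y\Big)x^2\Big]dt=\frac4G\int\Big[\phi'^2-\frac\delta4\phi^2+O(u)\phi^2\Big]dr.$$

Let $T=2\pi/\sqrt\delta+M$, with $M>0$. Take $\phi=(T/\pi)\sin(\pi\xi/T)$ for $0\le\xi\le T$, and zero elsewhere. The first two terms of the last integrand integrate to

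$$\frac T2\Big(1-\frac{\delta T^2}{4\pi^2}\Big)\le-M.$$

Since $|\phi|\le\xi$ and $u\le e^{-2\xi}/D$, the third term contributes at most a constant independent of $M$ and $\delta$. A large fixed $M$ thus gives $\mathcal Q\le-c$.

Since $|\phi|\le T-\xi$ and $|\phi'|\le1$, (S7) gives $\mathcal N\le Ke^T$. Lemma 2 now yields the lower bound in Eq. (6). By monotonicity, $\Delta>0$ for all $\delta>0$. This proves Theorem 1. ∎

## III. THE PHASE DIAGRAM OF COMPLETE SWITCHING

### A. The direct phase

It suffices to construct voltages and trial protocols for the triangle with capacities $(1,\alpha,\beta)$. Voltages extend to any network with the same $\alpha$ and $\beta$ by assigning $V_3$ to every intermediate and to every link between intermediates. This preserves (S2). Trial protocols extend whenever one intermediate attains both maxima.

For the triangle, $\gamma=\alpha+\beta$, $b=\beta$ and $q=\alpha\beta$, so

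$$W=-\tfrac14\mu_1^2(1-u)-\tfrac14\mu_2^2u+(\gamma-1)u(1-u).$$

As $d/dr=2u(1-u)\,d/du$, the equation $\phi''+W\phi=0$ is of hypergeometric (Pöschl–Teller) type. Its exponents are $\pm\mu_1/4$ at $u=0$, $\pm\mu_2/4$ at $u=1$, and $(1\pm\sqrt\gamma)/2$ at infinity. Define

$$a_\pm(w)=\frac{2+w+\mu_2}4\pm\frac{\sqrt\gamma}2.$$

One solution is

$$\phi_+=u^{\mu_1/4}(1-u)^{\mu_2/4}\,{}_2F_1\big(a_-(\mu_1),a_+(\mu_1);1+\tfrac{\mu_2}2;1-u\big).\tag{S10}$$

In the region (8), $a_-(\mu_1)\ge0$. The hypergeometric series then has nonnegative coefficients, so $\phi_+>0$ on $0<u<1$. Lemma 1 gives $\Delta=0$.

### B. The boundary

Assume $\alpha\ge\beta$. From $\mu_2^2-\mu_1^2=4(\alpha-\beta)$ we obtain

$$(2+\mu_2)^2-4\gamma=\mu_1^2+4(\mu_2-1)+8(1-\beta).$$

The quantities $\mu_2-1$ and $1-\beta$ have the same sign. A point of region (8) at which some inequality is an equality is therefore of one of three types:

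- A: $\beta<1$, $\mu_1=0$ and $a_-(0)>0$.
- B: $\beta=1$, $\mu_1=0$ and $a_-(0)=0$.
- C: $\beta>1$, $0<\mu_1<1$ and $a_-(\mu_1)=0$.

In all cases $\mu_2>1/2$. This is clear for A and B. In case C, $\mu_2\le1/2$ would give $\gamma\le9/4$, hence $\alpha<5/4$ and $\beta\le9/8$. Then $1-\mu_2^2=4\alpha(\beta-1)<5/8$, contradicting $\mu_2\le1/2$.

Now multiply $\alpha$ and $\beta$ by $1+\delta$. From here on, $W$, $\gamma$, $\mu_1$, $\mu_2$ and $a_\pm$ refer to the perturbed point. In cases A and B we have $\mu_1=i\nu$, with $\nu^2=(4\beta+2)\delta+O(\delta^2)$. In case C, $\mu_1$ and $\mu_2$ decrease and $\gamma$ increases, all at order $\delta$. Thus $-a_-(\mu_1)\asymp\delta$.

### C. The last zero of $\phi_+$

Gauss's connection formula [13] writes (S10) as

$$\phi_+=\frac1{\mu_1}\Big[a_-(\mu_1)B(\mu_1,u)\,u^{-\mu_1/4}-a_-(-\mu_1)B(-\mu_1,u)\,u^{\mu_1/4}\Big],\tag{S11}$$

where

$$B(w,u)=\frac{2\,\Gamma(1+\frac{\mu_2}2)\,\Gamma(1+\frac w2)}{\Gamma(1+a_-(w))\,\Gamma(a_+(w))}(1-u)^{\mu_2/4}\,{}_2F_1\big(a_-(-w),a_+(-w);1-\tfrac w2;u\big).$$

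For small $u$ and $\delta$, and for $w$ near $\pm\mu$, the function $B$ is analytic. It is positive there when $w$ is real.

By Sec. III.A and continuity in the parameters, $\phi_+>0$ on any fixed interval $[u_0,1)$ once $\delta$ is small. We can therefore read its largest zero $r_*$ from (S11).

In cases A and B, $\phi_+$ is a positive function times $\sin(\vartheta-\frac\nu4\ln u)$, where $\vartheta=\arg[a_-(i\nu)B(i\nu,u)]$. In case A, $\vartheta=O(\nu)$. In case B, $a_-(i\nu)=i\nu/4+O(\nu^2)$, so $\vartheta=\pi/2+O(\nu)$. The zero occurs where the argument of the sine first reaches $\pi$ as $u$ decreases, and $\ln u=2r+O(1)$.

In case C, $a_-(-\mu_1)\to-\mu/2$. The two terms of (S11) have opposite signs and balance at $u^{\mu_1/2}\asymp\delta$. Altogether,

$$e^{r_*}\asymp e^{-2\pi/\nu}\ \ \text{(A)},\qquad e^{r_*}\asymp e^{-\pi/\nu}\ \ \text{(B)},\qquad e^{r_*}\asymp\delta^{1/\mu}\ \ \text{(C)}.\tag{S12}$$

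Lemma 1 gives $\Delta\le Ke^{r_*}$. This proves all upper bounds in Theorem 2 with $\mu\le1/2$.

### D. Lower bounds

With the perturbed capacities, use the trial protocol

$$P_3=x^2,\qquad I_1=\frac{2\alpha}\gamma\Big(x\dot x+\frac{\beta x^2}s\Big),\qquad I_2=\frac{2\beta}\gamma\Big(x\dot x-\frac{\alpha x^2}s\Big).$$

If $\phi$ and $\phi'$ decay exponentially at both ends, integration by parts in (S6) gives

$$\mathcal Q=\gamma^{-1}\int(\phi'^2-W\phi^2)\,dr.$$

Rescale $\phi_+$ so that $\phi_+'(r_*)=1$, and take

$$\phi=\phi_+\mathbf 1_{r\ge r_*}+\epsilon\max(0,1-|r-r_*|).$$

The first term alone contributes zero to $\gamma\mathcal Q$. The cross term is $-2\epsilon$. The last term contributes $O(\epsilon^2)$ because $W$ is bounded. A small fixed $\epsilon$ therefore gives $\mathcal Q\le-c$.

On $[r_*,0]$ we have $\phi_+''=[\mu_1^2/4+O(e^{2r})]\phi_+$. Put $\lambda=1/8$ in cases A and B, and $\lambda=\mu/2$ in case C. The forward propagator of the constant-coefficient equation is bounded by $Ke^{\lambda r}$, uniformly for small $\delta$. The perturbation is integrable, so Gronwall's inequality gives

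$$|\phi_+|+|\phi_+'|\le Ke^{\lambda(r-r_*)}\qquad(r_*\le r\le0).$$

For $r\ge0$, (S10) gives $|\phi_+|+|\phi_+'|\le K\phi_+(0)e^{-\mu_2r/2}$. Since $\mu_2>1/2$, the integral (S7) converges, and

$$\mathcal N\le K\int_{r_*-1}^0e^{4\lambda(r-r_*)-r}dr+Ke^{-4\lambda r_*}\le K\begin{cases}e^{-r_*},&\mu<1/2,\\ |r_*|\,e^{-r_*},&\mu=1/2,\\ e^{-2\mu r_*},&\mu>1/2.\end{cases}$$

Lemma 2 and (S12) give all lower bounds in Theorem 2.

The inequalities (8) are strict near the origin. Any point outside the region thus lies on a ray from the origin, beyond a point of type A, B or C. By monotonicity, $\Delta>0$ there.

### E. The quadratic upper bound

It remains to show $\Delta\le K\delta^2$ in case C. Let $\phi_-$ be (S10) with $u\leftrightarrow1-u$ and $\mu_1\leftrightarrow\mu_2$. At $\delta=0$, both solutions reduce to $u^{\mu_1/4}(1-u)^{\mu_2/4}$, so they define the same voltage $V_3=v(t)$.

For small $\delta>0$, define $V_3$ from $\phi_-$ on $(0,\pi/6]$ and from $\phi_+$ on $[\pi/3,\pi/2)$. Each solution is positive on its interval. The voltages at $\pi/6$ and $\pi/3$ differ from $v$ by $O(\delta)$. Join them by $v$ plus an affine function. On this middle interval, (S2) at the intermediates fails by at most $O(\delta)$.

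On the middle interval only, change the link voltages to

$$Z_{il}=V_i+M\delta\,(V_3-V_i),\qquad i=1,2,\quad l\ge3.$$

This multiplies the quantity $\alpha(V_3-V_1)^2+\beta(V_3-V_2)^2$, which is at least $4\alpha\beta/\gamma$, by $(1-M\delta)^2$. A large fixed $M$ restores (S2) at the intermediates.

At states 1 and 2, (S2) now fails by at most $K\delta^2$. Subtracting $K\delta^2t$ from all voltages repairs this. Then (S4) gives $\mathcal A\ge(1-K\delta^2)(t_1-t_0)$ between $\mathbf P^0(t_0)$ and $\mathbf P^0(t_1)$. Letting $t_0\to0$ and $t_1\to\pi/2$ proves $\Delta\le K\delta^2$, and completes Theorem 2. ∎

## IV. SOLUTION OF THE GENE CIRCUIT

Use units $k_{-r}=1$. Completing squares in Eq. (9) proves (S4) whenever

$$V_1=0,\qquad\dot V_2\le-V_2^2,\qquad\dot V_3\le-\alpha V_3^2-\beta(V_3-V_2)^2.\tag{S13}$$

Equality in (S4) holds if these inequalities are equalities at occupied states and

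$$J_{1\to2}=2P_2V_2,\qquad J_{1\to3}=2\alpha P_3V_3,\qquad J_{2\to3}=2\beta P_3(V_3-V_2).\tag{S14}$$

The voltages $V_2=1/t$ and $V_3=p/t$ give equality in (S13) when

$$t\dot p=-\Pi(p),\qquad\Pi(p)=\alpha p^2+\beta(1-p)^2-p.$$

The discriminant of $\Pi$ is $-\nu^2$. If $\nu^2\le0$, take $p$ to be a real root. The argument of Lemma 1, with the direct path $P_2=t^2$, gives $\Delta=0$.

If $\nu^2>0$, then $\alpha>1$. Put $t_0=1-1/\alpha$ and $t_1=e^T$, where

$$T=\int_{-\infty}^1\frac{dp}{\Pi(p)}=\frac2\nu\Big(\pi-\arctan\frac\nu{2\alpha-1}\Big).$$

We construct a protocol on $[t_0,t_1]$ with the currents (S14).

*First stage, $t_0<t\le1$.* Take $V_2=V_3=1/[\alpha(t-t_0)]$, $P_2=0$ and $P_3=\epsilon(t-t_0)^2$. Condition (S13) holds, with equality at state 3.

*Second stage, $1\le t<t_1$.* Take $V_2=1/t$ and $V_3=p/t$, with $p(1)=1$. Then $p$ decreases to $-\infty$ at $t_1$. Hence $J_{2\to3}\le0$, and $P_2$ increases from zero. Near $t_1$,

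$$V_3=-\frac1{(\alpha+\beta)(t_1-t)}+O(1),$$

so $P_3=O((t_1-t)^2)$ and $P_2$ has a finite positive limit. Choose $\epsilon$ so that this limit is $m$.

Equality holds in (S4) throughout. The product $\mathbf V\cdot\mathbf P$ runs from 0 to $m/t_1$, so $\mathcal A=m/t_1$. Differentiation shows that $\dot S$ is constant on each stage, and it is continuous at $t=1$. Thus $\dot S/4=m/[t_1(t_1-t_0)]$.

We must check that $P_1\ge0$. In the second stage,

$$P_2+\frac{\alpha\beta}{\alpha+\beta}P_3\le P_2+[\alpha p^2+\beta(1-p)^2]P_3=\frac{t^2\dot S}4\le\frac{m\,t_1}{t_1-t_0}\le\alpha m.$$

The assumption on $m$ gives $P_2+P_3\le1$. In the first stage, $P_2=0$ and $P_3\le P_3(1)$.

By (S4), the protocol is optimal on every compact subinterval of $(t_0,t_1)$. The lengths of the omitted ends tend to zero, so it is optimal on the whole interval. Hence $\mathcal L^2=4m(1-t_0/t_1)$, which is Eq. (10). ∎

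## V. ANALYTICITY FOR POSITIVE ENDPOINTS

Fix a strictly positive $\mathbf P(0)$. Consider on $[0,1]$ the geodesic equations in Hamiltonian form [3],

$$\dot{\mathbf P}=\partial_{\mathbf V}H,\qquad\dot{\mathbf V}=-\partial_{\mathbf P}H,\qquad H=\sum_{e=ij}C_e\frac{P_iP_j}{P_i+P_j}(V_i-V_j)^2,$$

normalized by $\mathbf V(0)\cdot\mathbf P(0)=0$. A solution with positive $\mathbf P$ gives equality in (S2)–(S4), with $Z_e=(P_iV_i+P_jV_j)/(P_i+P_j)$. It is therefore optimal, and $\mathcal L^2=4H$.

We show that the map $\mathbf V(0)\mapsto\mathbf P(1)$, defined on these solutions, is a local diffeomorphism onto the open simplex.

*Its differential is invertible.* A solution $(\tilde{\mathbf P},\tilde{\mathbf V})$ of the linearized equations obeys

$$\frac d{dt}\big(\tilde{\mathbf P}\cdot\tilde{\mathbf V}\big)=\tilde{\mathbf V}^{T}H_{VV}\tilde{\mathbf V}-\tilde{\mathbf P}^{T}H_{PP}\tilde{\mathbf P}.$$

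Both contributions are nonnegative, since $H$ is convex in $\mathbf V$ and concave in $\mathbf P$. If $\tilde{\mathbf P}(0)=\tilde{\mathbf P}(1)=0$, both vanish identically. By connectedness, $\tilde{\mathbf V}(0)$ is then a constant vector, and the normalization makes it zero. In particular, the image of the map is open.

*Its image is closed in the open simplex.* Let $\mathbf P(1)$ range over a compact subset of the open simplex. Then $H=\mathcal L^2/4$ is bounded, which bounds $\mathbf V(0)$. Each $V_i$ is nonincreasing and $\mathbf V(1)\cdot\mathbf P(1)=H\ge0$, so $\mathbf V$ is bounded on $[0,1]$. It follows that $|\dot P_i|\le KP_i$, and $\mathbf P$ stays uniformly positive. Limits of these solutions are again positive solutions.

The image contains $\mathbf P(0)$, so it is the whole open simplex. By the analytic implicit function theorem, $\mathbf V(0)$ can locally be chosen analytic in the capacities at fixed endpoints. Hence $\mathcal L^2=4H$ is analytic in the capacities. ∎
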